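\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\G}{\Gamma}
\newcommand{\dn}{\partial_{\nu_L}}

\allowdisplaybreaks

\begin{document}

\title[One control for a continuum of orders]
{Approximate controllability for fractional diffusion equations of a
continuum of orders by one Dirichlet boundary control}
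\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the equations $\partial_t^\al u+\Ls u=0$, where $\Ls$ is a symmetric
elliptic operator with time-independent coefficients. The Dirichlet control
acts on an open part of the boundary and may not depend on the order $\al$.
Let $A\subset(0,1]$ be a compact set of orders and $K\subset(0,T]$ a compact set
of times. We prove that every continuous family of target states can be
approximated, uniformly on $A\times K$, by means of one smooth control if and
only if $A$ contains no rational number or $K$ contains no interval. In
particular, for each $a>0$, one control serves all orders $a\le\al\le1$ at time
$T$. If $A\subset(0,2/3)$ or $A\subset[1/2,1)$, the same criterion holds for
controls that are switched off before the first time in $K$. The proof rests on
unique continuation for a dual system whose datum is a measure in $(\al,t)$.
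\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

Let $\Om\subset\R^d$ be a bounded connected open set whose boundary $\G$ is of
class $C^2$. Fix a nonempty relatively open set $\G_0\subset\G$ and a time $T>0$.
For each $0<\al\le1$, let $u_\al$ solve
\begin{equation}\label{eq:ori}
\begin{cases}
\partial_t^\al u_\al+\Ls u_\al=0&\text{in }\Om\times(0,T),\\
u_\al=g&\text{on }\G\times(0,T),\\
u_\al(\cdot,0)=u_0&\text{in }\Om.
\end{cases}
\end{equation}
The control $g$ is supported in $\G_0\times(0,T)$ and is \emph{the same for all
$\al$}. The operator $\Ls$ is symmetric, elliptic and independent of $t$ and
$\al$. The time derivative is the usual one for $\al=1$, and otherwise that of
Caputo,
\[
\partial_t^\al h(t)=\frac1{\G(1-\al)}\int_0^t(t-s)^{-\al}h'(s)\,ds .
\]

In models of anomalous diffusion the order $\al$ is a parameter of the medium
(see Metzler and Klafter \cite{mk}), and finding it is an inverse problem in its
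own right (see \cite{ay} for example). It is therefore natural to ask for a
control that works whatever the order is.

Let $A\subset(0,1]$ and $K\subset(0,T]$ be nonempty compact sets. We call
\eqref{eq:ori} \emph{approximately controllable on $A\times K$} if, for every
$F\in C(A\times K;L^2(\Om))$ and $\e>0$, some control $g$ gives
\begin{equation}\label{eq:goal}
\max_{(\al,t)\in A\times K}\|u_\al(\cdot,t)-F(\al,t)\|_{L^2(\Om)}\le\e .
\end{equation}
Our purpose is to determine all pairs $(A,K)$ with this property. The answer is
that $A$ must contain no rational number or $K$ must contain no interval.

The case of one known order and one time, $A=\{\al\}$ with $\al<1$ and
$K=\{T\}$, is the main theorem of Fujishiro \cite{fj}. Its counterparts are due
to Fujishiro and Yamamoto \cite{fy} for interior controls, to Keyantuo and Warma
\cite{kw} for $1<\al<2$, to Warma \cite{wa} for exterior controls, and to
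Pandolfi \cite{pa} for a class of memory kernels. In all of these the control
depends on the order or the kernel. For obstructions to null controllability we
refer to L\"u and Zuazua \cite{lz} and to Chorfi, Et-tahri and Maniar \cite{cem}.

The other closest results concern inverse problems. For one irrational order,
Janno and Kian \cite{jk} showed that a later boundary flux determines a source
in separated variables. Janno \cite{ja} extended this to general space-time
sources when $\Ls$ is a Laplace operator plus a constant. Apart from the choice
of spaces and operators, his theorem is dual to the case in which $A$ is one
irrational number, and we do not claim that case as new. We take from
\cite{jk,ja} the idea of following the singularities of the Laplace transform
through infinitely many branches.

Steering a family of systems by one input is known as ensemble control. For
families of ordinary differential equations it is closely tied to polynomial
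approximation (see Dirr and Sch\"onlein \cite{ds} and Li, Zhang and Tie
\cite{lzt}). For random partial differential equations, L\"u and Zuazua
\cite{lza} control the average of the family, which is a different requirement.
We know of no earlier controllability result for \eqref{eq:ori} that is uniform
over a continuum of orders.

For one order, the modes of the dual system are separated by taking residues at
isolated poles. For a continuum of orders these poles spread out into segments,
and the segments of different modes can overlap. We replace residues by a
distributional $\bar\partial$-derivative, as in the classical proof of the
Hartogs--Rosenthal theorem (see \cite[Chapter II]{ga}), and we resolve the
overlaps by a descent from the largest order.

\bigskip
Section \ref{sec:main} contains the statements. Section \ref{sec:rep} represents
the solution in a way that is uniform in $\al$, and Section \ref{sec:rat} gives
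the obstruction at rational orders. Unique continuation for the dual system is
proved in Section \ref{sec:dual} and applied in Section \ref{sec:proof}. The
appendix supplies an elliptic lemma used in Section \ref{sec:rat}.

\section{Main result}\label{sec:main}

Our assumptions on the operator are those of \cite{fj}:
\[
\Ls u=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_ju)+cu,
\]
where $a_{ij}=a_{ji}\in C^1(\overline\Om)$ are real, the matrix $(a_{ij})$ is
uniformly positive definite, and $0\le c\in C(\overline\Om)$. We work with
complex-valued functions and with the \emph{bilinear} pairings
$(u,v)=\int_\Om uv\,dx$ and $\langle u,v\rangle=\int_{\G_0}uv\,d\sigma$. For real
data, real controls are obtained by taking real parts. For an open set
$J\subset(0,T)$, the space $C_0^\infty(\G_0\times J)$ consists of those
restrictions to $\G\times\R$ of smooth functions that have compact support in
$\G_0\times J$.

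Let $L$ be the realization of $\Ls$ on $\D(L)=H^2(\Om)\cap H^1_0(\Om)$. We give
this space the norm $\|Lu\|_{L^2(\Om)}$, which is equivalent to the $H^2$ norm.
The spectrum $\sigma(L)$ consists of positive eigenvalues of finite multiplicity
tending to infinity. The smallest is $\la_1$, and $P_\la$ denotes the projection
onto the eigenspace of $\la$. With $\nu$ the outward unit normal, put
\[
\dn\phi=\sum_{i,j=1}^da_{ij}\nu_j\partial_i\phi,\qquad
B\phi=\dn\phi|_{\G_0}.
\]
Then $B:\D(L)\to L^2(\G_0)$ is bounded. We use two standard facts. First, for
$b\in H^{3/2}(\G)$ the problem $\Ls v=0$, $v|_\G=b$ has a unique solution
$v=\Lambda b\in H^2(\Om)$, which depends continuously on $b$, and Green's formula
gives
\begin{equation}\label{eq:green}
(\Lambda b,L\phi)=-\int_\G b\,\dn\phi\,d\sigma,\qquad\phi\in\D(L).
\end{equation}
Second, by elliptic unique continuation (\cite[Corollary 2.2]{sw}, see also
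\cite[Section 5]{fj}),
\begin{equation}\label{eq:ucp}
B\text{ is injective on each eigenspace of }L.
\end{equation}

Throughout, $A\subset(0,1]$ and $K\subset(0,T]$ are nonempty compact sets,
$\al_-=\min A$ and $\al_+=\max A$. For fixed $u_0\in L^2(\Om)$ and open
$J\subset(0,T)$ we write
\[
\Rc(J)=\bigl\{A\times K\ni(\al,t)\mapsto u_\al(\cdot,t)\ ;\
g\in C_0^\infty(\G_0\times J)\bigr\}.
\]
By Proposition \ref{prop:rep} below, $\Rc(J)\subset C(A\times K;H^2(\Om))$. If
$J\cap K=\emptyset$, then $\Rc(J)$ lies in
\[
X:=C(A\times K;\D(L)).
\]

\begin{thm}\label{thm:main}
For every $u_0\in L^2(\Om)$ the following conditions are equivalent.
\begin{enumerate}
\item[(i)] $\Rc((0,T))$ is dense in $C(A\times K;L^2(\Om))$.
\item[(ii)] $\Rc((0,T)\setminus K)$ is dense in $C(A\times K;\D(L))$.
\item[(iii)] $A\cap\Q=\emptyset$, or $K$ has empty interior.
\end{enumerate}
\end{thm}

In particular, given $0<a<1$, $u_0,u_1\in L^2(\Om)$ and $\e>0$, there is one
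control $g\in C_0^\infty(\G_0\times(0,T))$ such that
\begin{equation}\label{eq:robust}
\max_{a\le\al\le1}\|u_\al(\cdot,T)-u_1\|_{L^2(\Om)}\le\e .
\end{equation}
The target may also depend continuously on $\al$, and it may be prescribed on a
Cantor set of times of positive measure.

In Theorem \ref{thm:main} the control can act in the gaps of $K$. For many sets
of orders, the memory of the equation makes this unnecessary.

\begin{thm}\label{thm:off}
Let $J\subset(0,\min K)$ be a nonempty open interval. Assume that $\al_+<1$ and
\begin{equation}\label{eq:gap}
\al_+<\frac23\qquad\text{or}\qquad\frac1{\al_-}-\frac1{\al_+}<1 .
\end{equation}
Then, for every $u_0\in L^2(\Om)$, the set $\Rc(J)$ is dense in
$C(A\times K;\D(L))$ if and only if $A\cap\Q=\emptyset$ or $K$ has empty
interior.
\end{thm}

The hypothesis holds for every compact $A\subset(0,2/3)$ and every compact
$A\subset[1/2,1)$. We do not know whether \eqref{eq:gap} can be removed.

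When (iii) fails, for instance when $A$ and $K$ are both intervals, entire
trajectories can still be prescribed outside a set of orders of arbitrarily
small measure. No overshoot occurs on that set.

\begin{thm}\label{thm:ae}
Let $A$ and $K$ be arbitrary as above, and let $J\subset(0,\min K)$ be a nonempty
open interval. Suppose that $u_0=0$ and that $A_0\subset A\setminus\Q$ is
nonempty and compact. For every $F\in C(A_0\times K;\D(L))$ and $\e>0$ there is
$u\in\Rc(J)$ with
\[
\max_{A_0\times K}\|u-F\|_{\D(L)}\le\e,\qquad
\max_{A\times K}\|u\|_{\D(L)}\le\max_{A_0\times K}\|F\|_{\D(L)}.
\]
Consequently, for every $u_0\in L^2(\Om)$ and $1\le r<\infty$, the set $\Rc(J)$
is dense in $L^r(A;C(K;\D(L)))$, where $A$ carries Lebesgue measure.
\end{thm}

\begin{rem}
The lower bound $a>0$ in \eqref{eq:robust} cannot be dropped. Indeed,
\eqref{eq:free} and \eqref{eq:forced} below show that
$u_\al(\cdot,T)\to(1+L)^{-1}u_0$ as $\al\to0$, for every
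$g\in C_0^\infty(\G_0\times(0,T))$.
\end{rem}

\begin{rem}
The analogue of \eqref{eq:robust} for an unknown diffusivity is false. Consider
$\partial_t^\al u=\varkappa u_{xx}$ on $(0,\pi)$ with $u_0=0$, $u(0,t)=g(t)$ and
$u(\pi,t)=0$. Then $y=n(u,\sin nx)$ solves
$\partial_t^\al y+\varkappa n^2y=\varkappa n^2g$, so it depends on
$(\varkappa,n)$ only through $\varkappa n^2$. Every nondegenerate interval of
diffusivities contains $\varkappa,\varkappa'$ with
$\varkappa n^2=\varkappa'(n+1)^2$ for some $n$. This gives a linear relation
that no control can break.
\end{rem}

\begin{rem}
The finite-approximate controllability studied in \cite{fj} extends to our
setting. If $Y$ is a dense subspace of $X$ and $\Pi:X\to\C^n$ is continuous,
linear and onto, then $\Pi$ has a linear right inverse with values in $Y$. A
small correction of the control therefore makes any finite set of continuous
linear functionals agree exactly on the state and on the target.
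\end{rem}

By Proposition \ref{prop:rep}, the initial value only translates $\Rc(J)$ by a
fixed element of $X$. It thus suffices to prove the density statements for
$u_0=0$, in which case $\Rc(J)$ is a linear space.

\section{Representation of the solution}\label{sec:rep}

We extend $g$ by zero and write $\widehat g(z)=\int_\R e^{-zt}g(t)\,dt$. Let
$\mathcal C$ be the boundary of $\{|z|>1,\ |\arg z|<3\pi/4\}$, oriented upwards.

\begin{prop}\label{prop:rep}
Let $u_0\in L^2(\Om)$, $g\in C_0^\infty(\G_0\times(0,T))$ and $0<\al\le1$. The
solution of \eqref{eq:ori} is $u_\al=u^0_\al+u^g_\al$, where
\begin{align}
u^0_\al(t)&=\frac1{2\pi i}\int_{\mathcal C}e^{zt}z^{\al-1}(z^\al+L)^{-1}u_0\,dz,
\label{eq:free}\\
u^g_\al(t)&=\Lambda g(t)-\frac1{2\pi i}\int_{\re z=1}e^{zt}z^\al(z^\al+L)^{-1}
\Lambda\widehat g(z)\,dz.\label{eq:forced}
\end{align}
Both integrals are continuous functions of $(\al,t)\in(0,1]\times(0,\infty)$ with
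values in $\D(L)$. The function $u^g_\al$ is smooth in $t$, and it vanishes on
$[0,s]$ if $g$ does. For $\re z>1$,
\begin{equation}\label{eq:lap}
\widehat{u^g_\al}(z)=L(z^\al+L)^{-1}\Lambda\widehat g(z).
\end{equation}
\end{prop}

\begin{proof}[\bf Proof]
The spectral theorem gives
\begin{equation}\label{eq:res}
\|(\eta+L)^{-1}\|_{L^2(\Om)\to\D(L)}\le\frac1{\sin\theta},\qquad
|\arg\eta|\le\pi-\theta,\quad0<\theta\le\frac\pi2 .
\end{equation}
The solution for $g=0$ is $\sum_\la E_{\al,1}(-\la t^\al)P_\la u_0$ (see
\cite[Theorem 2.1]{sy}), and Hankel's integral for the Mittag-Leffler function
turns this into \eqref{eq:free}. Its continuity follows from \eqref{eq:res} by
dominated convergence.

If $g=0$ on $[0,s]$, then for every $N$,
\[
\|\widehat g(z)\|_{H^{3/2}(\G)}\le C_N|z|^{-N}e^{-s\re z},\qquad\re z\ge1 .
\]
Hence the integral in \eqref{eq:forced} and its $t$-derivatives converge in
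$\D(L)$, are continuous in $(\al,t)$, and are $O(e^t)$. Moving the line of
integration to the right shows that the integral vanishes for $t\le s$.

The Laplace transform of \eqref{eq:forced} is
$\Lambda\widehat g-z^\al(z^\al+L)^{-1}\Lambda\widehat g$, which equals
\eqref{eq:lap}. This function is annihilated by $z^\al+\Ls$ and has trace
$\widehat g$. Thus $u^g_\al$ solves \eqref{eq:ori} with $u_0=0$. Uniqueness
follows from that for $g=0$.
\end{proof}

We write $u^g$ for the map $(\al,t)\mapsto u^g_\al(t)$.

\section{Rational orders}\label{sec:rat}

Equations of order $1/q$ are known to be related to equations of integer order
(see \cite{bmn}). For $\al=p/q$, the factorization behind this relation yields
an identity that the control does not affect.

\begin{prop}\label{prop:rat}
Let $\al=p/q\in(0,1]$ with positive integers $p,q$. There is a nonzero
$\phi\in\D(L^q)$ such that, for every $g\in C_0^\infty(\G_0\times(0,T))$,
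\begin{equation}\label{eq:local}
\frac{d^p}{dt^p}(u^g_\al(t),\phi)=(u^g_\al(t),(-L)^q\phi),\qquad t>0 .
\end{equation}
If $\al\in A$ and $K$ has an interior point, then $\Rc((0,T))$ is not dense in
$C(A\times K;L^2(\Om))$.
\end{prop}

\begin{proof}[\bf Proof]
Lemma \ref{lem:ell} provides $\phi\ne0$ with $\dn L^j\phi=0$ on $\G$ for
$0\le j\le q-1$. For $\re z>1$ put $\eta=z^\al$ and
\[
\psi=\sum_{j=0}^{q-1}\eta^{q-1-j}(-L)^j\phi\in\D(L).
\]
Then $\dn\psi=0$ and $(\eta+L)\psi=z^p\phi-(-L)^q\phi$. By \eqref{eq:lap} and
\eqref{eq:green},
\[
\bigl(\widehat{u^g_\al}(z),z^p\phi-(-L)^q\phi\bigr)
=(\Lambda\widehat g(z),L\psi)=0 ,
\]
which proves \eqref{eq:local}.

Now take $\gamma\in C_0^\infty(\operatorname{int}K)$ with $\int\gamma\,dt=1$. The
continuous functional
\[
F\mapsto\int_K\bigl(F(\al,t),(-1)^p\gamma^{(p)}(t)\phi-\gamma(t)(-L)^q\phi\bigr)dt
\]
vanishes on every $u^g$. It does not vanish on the constant function
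$F=\overline{L^q\phi}$.
\end{proof}

\section{Dual system}\label{sec:dual}

By Singer's representation theorem \cite{he}, the dual of $X$ is isometric to
the space of $L^2(\Om)$-valued Borel measures $\mu$ of finite variation on
$A\times K$. A Hilbert space has the Radon--Nikodym property, so we can write
$\mu=f\rho$ with $\rho$ a finite positive measure and $f$ a bounded Borel
function. The duality is
\[
\mu(F)=\int_{A\times K}(LF(\al,t),f(\al,t))\,d\rho .
\]
We denote by $\mu_{>\tau}$ the restriction of $\mu$ to $\{t>\tau\}$.

For $\la\in\sigma(L)$ and odd integers $m$, set
\[
\omega_{\la,m}=\log\la+i\pi m,\qquad
\Sigma=\bigcup_{\la,m}\{\omega_{\la,m}/\al\ ;\ \al\in A\}.
\]
Thus $w\in\Sigma$ if and only if $-e^{\al w}\in\sigma(L)$ for some $\al\in A$. A
bounded set meets only finitely many sets of the union, and each of them is a
compact subset of a ray from the origin. Hence $\Sigma$ is closed and has zero
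area. It misses the strip $|\im w|<\pi/\al_+$ and all but countably many rays
from the origin. In particular, $\C\setminus\Sigma$ is connected.

For $b\in C_0^\infty(\G_0)$ we define a holomorphic function on
$\C\setminus\Sigma$ by
\begin{equation}\label{eq:G}
G^b_\mu(w)=\int_{A\times K}\exp(te^w)\,e^{\al w}
\bigl\langle b,B(e^{\al w}+L)^{-1}f(\al,t)\bigr\rangle\,d\rho .
\end{equation}
Formally, $\mu$ supplies a source to the backward equation of each order, and
$G^b_\mu$ is the Laplace transform, at $z=e^w$, of the boundary observations
summed over all orders. We only need the following identity. If
$g=b(x)\gamma(t)$ with $\gamma\in C_0^\infty((0,T)\setminus K)$, then
\eqref{eq:forced}, the symmetry of $L$ and \eqref{eq:green} give
\begin{equation}\label{eq:duality}
\mu(u^g)=\frac1{2\pi i}\int_{\re z=1}\widehat\gamma(z)\,G^b_\mu(\log z)\,dz .
\end{equation}

\begin{df}
The measure $\mu$ is \emph{invisible} if, for every $b\in C_0^\infty(\G_0)$, the
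function $G^b_\mu$ extends to an entire function of period $2\pi i$.
\end{df}

This section is devoted to four propositions. The first explains the name, the
next two are unique continuation properties, and the last is needed only for
Theorem \ref{thm:off}.

\begin{prop}\label{prop:inv}
Let $J\subset(0,T)\setminus K$ be a nonempty open interval, and let $\mu$ be
carried by $\{t\ge\sup J\}$. If $\mu(u^g)=0$ for all
$g\in C_0^\infty(\G_0\times J)$, then $\mu$ is invisible.
\end{prop}

\begin{prop}\label{prop:slice}
If $\mu_{>\tau}$ is invisible for all $\tau$ in a dense subset of $\R$, then
$\mu=0$.
\end{prop}

\begin{prop}\label{prop:irr}
Every invisible measure is carried by $(A\cap\Q)\times K$.
\end{prop}

\begin{prop}\label{prop:split}
Assume $\al_+<1$ and \eqref{eq:gap}. If $\mu$ is invisible, then so is
$\mu_{>\tau}$ for every $\tau\in\R\setminus K$.
\end{prop}

The next lemma takes the place of the usual computation of residues.

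\begin{lem}\label{lem:residue}
Let $\mu=f\rho$ be invisible, let $\la\in\sigma(L)$, and let $m>0$ be odd. For
every bounded Borel function $\chi$ on $(0,\infty)$ that vanishes outside $A$,
\begin{equation}\label{eq:residue}
\sum_r\frac1r\int_{A\times K}\chi\Bigl(\frac\al r\Bigr)
\exp\bigl(te^{r\omega_{\la,m}/\al}\bigr)BP_{\la^r}f(\al,t)\,d\rho=0 .
\end{equation}
The sum runs over the finitely many $r\in(0,1/\al_-]$ for which $rm$ is an odd
integer and $\la^r\in\sigma(L)$.
\end{lem}

\begin{proof}[\bf Proof]
Fix $b$ and a disc $|w|<M$. In \eqref{eq:G}, the eigenvalues larger than $2e^M$
contribute a function that is holomorphic on this disc. Each of the finitely
many other eigenvalues $\la'$ contributes
\[
\int k_{\al,t}(w)\langle b,BP_{\la'}f\rangle\,d\rho,\qquad
k_{\al,t}(w)=\frac{\exp(te^w)\,e^{\al w}}{e^{\al w}+\la'} .
\]
The function $k_{\al,t}$ is meromorphic. Its poles $w=\omega_{\la',m'}/\al$ are
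simple, with residues $\al^{-1}\exp(te^w)$. Its $L^1$ norm on the disc is bounded
uniformly in $(\al,t)$, because
\[
\iint_{|w|<M}\frac{d\re w\,d\im w}{|e^{\al w}+\la'|}
\le\frac1{\al_-^2}\iint_{|w|<M}\frac{d\re w\,d\im w}{|e^w+\la'|}<\infty .
\]
We can therefore compute the distribution $\bar\partial G^b_\mu$ by Fubini's
theorem and the formula $\bar\partial(w-w_0)^{-1}=\pi\delta_{w_0}$.

Since $\Sigma$ has zero area, $G^b_\mu$ equals an entire function almost
everywhere, so $\bar\partial G^b_\mu=0$. As $M$ is arbitrary, we obtain
\[
\sum_{\la',m'}\int\psi\Bigl(\frac{\omega_{\la',m'}}\al\Bigr)\frac1\al
\exp\bigl(te^{\omega_{\la',m'}/\al}\bigr)\langle b,BP_{\la'}f\rangle\,d\rho=0
\]
for all $\psi\in C_0^\infty(\C)$. The left side is the integral of $\psi$ against
a locally finite measure. The identity thus holds for every bounded Borel
function $\psi$ with bounded support.

Choose $\psi(\omega_{\la,m}/s)=s\chi(s)$ for $s>0$, and $\psi=0$ off this ray. A
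pair $(\la',m')$ contributes only if $\omega_{\la',m'}=r\omega_{\la,m}$ for some
$r>0$, that is, $\la'=\la^r$ and $m'=rm$. Moreover, $\chi(\al/r)\ne0$ requires
$r\le1/\al_-$. Since $b$ is arbitrary, \eqref{eq:residue} follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:inv}]
Fix $b$, and put $t_0=\sup J$ and $\widetilde G(z)=G^b_\mu(\log z)$. By
\eqref{eq:res},
\[
|\widetilde G(z)|\le C(1+|z|)\max\{e^{t_0\re z},e^{T\re z}\},\qquad
|\arg z|\le3\pi/4 .
\]
For $\gamma\in C_0^\infty(\R)$, let $y(\gamma)$ be the right side of
\eqref{eq:duality}. This defines a distribution $y$ on $\R$, and $y=0$ on $J$ by
hypothesis.

If $\gamma$ is supported in $(T,\infty)$, we move the line of integration to the
right and find $y(\gamma)=0$. If $\gamma$ is supported in $(-\infty,t_0)$, we
deform the line into $\mathcal C$ and find that
\[
y(s)=\frac1{2\pi i}\int_{\mathcal C}e^{-zs}\widetilde G(z)\,dz,\qquad s<t_0 .
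\]
This function is real analytic and vanishes on $J$, so it vanishes for all
$s<t_0$.

Hence $y$ has compact support, and $E(z)=y(e^{z\,\cdot})$ is entire. By
definition, $e^sy$ is the Fourier transform of
$\xi\mapsto\widetilde G(1+i\xi)/2\pi$. Fourier inversion gives
$\widetilde G=E$ on $\re z=1$. Therefore $G^b_\mu(w)=E(e^w)$ on the connected
set $\C\setminus\Sigma$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:slice}]
Suppose that $f=0$ holds $\rho$-a.e.\ on $\{\al>\beta\}$. This is true for
$\beta=1$. We show that the same then holds on $\{\al>\beta/3\}$. Finitely many
repetitions of this step give $\mu=0$.

Apply Lemma \ref{lem:residue} to $\mu_{>\tau}$, with $m=1$ and with $\chi$ the
indicator of a Borel set $S\subset A\cap(\beta/3,1]$. Every $r$ in
\eqref{eq:residue} is an odd integer. For $r\ge3$ the function $\chi(\al/r)$
vanishes unless $\al>\beta$, so these terms are zero. What remains is
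\[
\int_{S\times(K\cap(\tau,\infty))}\exp\bigl(te^{\omega_{\la,1}/\al}\bigr)
BP_\la f\,d\rho=0 .
\]
The sets of integration form a family that is closed under intersection. It
contains $(A\cap(\beta/3,1])\times K$ and generates the Borel subsets of this
product, because the admissible $\tau$ are dense. Hence $BP_\la f=0$ a.e.\ on
$\{\al>\beta/3\}$. By \eqref{eq:ucp}, $P_\la f=0$ there for every $\la$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:irr}]
{\bf Step 1.} We separate the irrational orders from the rational ones. Choose
$w_0>0$ with $e^{-\al_-w_0}<\la_1$. For $\re w\le-w_0$ we expand
\[
\exp(te^w)=\sum_{l\ge0}\frac{t^l}{l!}e^{lw},\qquad
e^{\al w}(e^{\al w}+L)^{-1}=\sum_{k\ge1}(-1)^{k-1}e^{k\al w}L^{-k}.
\]
The second series converges absolutely in the norm of operators from $L^2(\Om)$
to $\D(L)$, uniformly in $\al\in A$. It follows that
$G^b_\mu(w)=\int e^{sw}d\kappa(s)$, where
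\begin{equation}\label{eq:kappa}
\kappa(S)=\sum_{l\ge0}\sum_{k\ge1}\frac{(-1)^{k-1}}{l!}
\int_{\{l+k\al\in S\}}t^l\langle b,BL^{-k}f\rangle\,d\rho
\end{equation}
for bounded Borel sets $S$, and $e^{-w_0s}\kappa$ is a finite measure.

By periodicity, the Fourier transform of $(e^{2\pi is}-1)e^{-w_0s}\kappa$
vanishes. Thus $\kappa$ is carried by the integers. Let $\mu'$ be the restriction
of $\mu$ to the irrational orders. Since $l+k\al$ is irrational exactly when
$\al$ is, the measure \eqref{eq:kappa} formed from $\mu'$ is the restriction of
$\kappa$ to $\R\setminus\Q$, which is zero. Hence $G^b_{\mu'}=0$ on a half-plane,
and so on all of $\C\setminus\Sigma$. In particular $\mu'$ is invisible.

Replacing $\mu$ by $\mu'$, we may assume that $\rho$ is carried by the irrational
orders and that $\kappa=0$ for every $b$. We have to prove that $f=0$ a.e.

\medskip\noindent
{\bf Step 2.} We prove that $P_\la f=0$ a.e.\ for every eigenvalue $\la\ne1$.
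Suppose that this holds on $\{\al>\beta\}$ for all such $\la$. As before, it is
enough to deduce it on $\{\al>\beta/3\}$.

Fix $\la\ne1$. The map $r\mapsto\la^r$ is injective and bounded on
$(0,1/\al_-]$. Hence only finitely many rational $r$ in this interval satisfy
$\la^r\in\sigma(L)$. Let $N>0$ be an even common multiple of their denominators,
and take $m=1+jN$ with $j=0,1,2,\dots$. If $r$ occurs in \eqref{eq:residue}, then
$r$ is rational and $r=rm-jNr$ is an integer. It is odd because $rm$ is odd.

Let $\chi$ vanish outside $A\cap(\beta/3,1]$. Since $\la^r\ne1$, the terms with
$r\ge3$ are zero, and so
\[
\int\chi(\al)\exp\bigl(t\la^{1/\al}e^{i\pi(1+jN)/\al}\bigr)BP_\la f\,d\rho=0,
\qquad j=0,1,2,\dots.
\]
Disintegrate $\rho=\int\rho_\al\,d\bar\rho(\al)$, where $\bar\rho$ is the marginal
on $A$ and the $\rho_\al$ are probability measures on $K$. For $\bar\rho$-a.e.\
$\al>\beta/3$, the entire function
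\[
\Phi_\al(z)=\int_Ke^{tz}BP_\la f(\al,t)\,d\rho_\al(t)
\]
vanishes at all the points $\la^{1/\al}e^{i\pi(1+jN)/\al}$. These lie on one
circle, and they are distinct because $\al$ is irrational. Thus
$\Phi_\al\equiv0$, and $BP_\la f(\al,\cdot)=0$ holds $\rho_\al$-a.e.\ by
uniqueness of the Fourier transform. Now \eqref{eq:ucp} gives the claim.

\medskip\noindent
{\bf Step 3.} It remains to treat the case $1\in\sigma(L)$ and $f=P_1f$. Here
$\omega_{1,m}=i\pi m$, so all the segments lie on the imaginary axis and Step 2
does not apply. We use the identity $\kappa=0$ instead. Define measures on $A$ by
\[
\phi_l(S)=\frac1{l!}\int_{S\times K}t^l\langle b,Bf\rangle\,d\rho .
\]
Since $L^{-k}f=f$, the term $(l,k)$ of \eqref{eq:kappa} is $(-1)^{k-1}$ times the
image of $\phi_l$ under $\al\mapsto l+k\al$.

Suppose that some $\phi_l$ is nonzero. Take the least such $l$, and let $\al_0$
be the least point of the support of $\phi_l$. The terms $(l,k)$ with $k\ge2$ are
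carried by $[l+2\al_0,\infty)$. The terms with a larger first index are carried
by $[l+1+\al_-,\infty)$. Since $0<\al_0\le1$, only the term $(l,1)$ is present
near $l+\al_0$, and it is nonzero in every neighbourhood of that point. This
contradicts $\kappa=0$.

So all $\phi_l$ vanish. By the Stone--Weierstrass theorem,
$\langle b,Bf\rangle=0$ a.e. Letting $b$ run through a countable set that is
dense in $L^2(\G_0)$, we get $Bf=0$ a.e. Then $f=0$ a.e.\ by \eqref{eq:ucp}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:split}]
Fix $b$, and let $\delta=\operatorname{dist}(\tau,K)>0$. Let $G_+$ and $G_-$ be
the functions \eqref{eq:G} formed from $\mu_{>\tau}$ and $\mu-\mu_{>\tau}$. On
the open set $W=\{w\,;\,w+i\pi\notin\Sigma,\ w-i\pi\notin\Sigma\}$ put
\[
D_\pm(w)=G_\pm(w+i\pi)-G_\pm(w-i\pi).
\]
Then $D_++D_-=0$, since $\mu$ is invisible. As $\al_+<1$, the set $W$ contains
the strip $S_0=\{|\im w|<\pi/\al_+-\pi\}$ around the real axis.

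\medskip\noindent
{\bf Step 1.} We find a strip $S=\{\theta_1\le\im w\le\theta_2\}$ of width greater
than $\pi$, lying in the same component of $W$ as $S_0$, such that
\begin{equation}\label{eq:strip}
\al(\theta\pm\pi)\notin\pi+2\pi\mathbb Z,\qquad
\al\in A,\quad\theta_1\le\theta\le\theta_2 .
\end{equation}
If $\al_+<2/3$, then $S_0$ has width greater than $\pi$, and we take
$S\subset S_0$. Otherwise, by \eqref{eq:gap}, we can choose
\[
[\theta_1,\theta_2]\subset\Bigl(\frac\pi{\al_-}-\pi,\ \frac\pi{\al_+}+\pi\Bigr),
\qquad\theta_2-\theta_1>\pi .
\]
For $\al\in A$ we then have $\pi<\al(\theta+\pi)<3\pi$ if
$\theta_1\le\theta\le\theta_2$, and $|\al(\theta-\pi)|<\pi$ if
$0\le\theta\le\theta_2$. This proves \eqref{eq:strip}. It also shows that
$w-i\pi\notin\Sigma$ whenever $0\le\im w\le\theta_2$.

To connect $S$ with $S_0$, take a ray from the origin into the upper half-plane
that misses $\Sigma$. Its part with imaginary parts in $[\pi,\pi+\theta_2]$,
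translated by $-i\pi$, lies in $W$ and joins the real axis to $S$.

\medskip\noindent
{\bf Step 2.} We prove that $D_+=0$ on $S$. Write $\zeta=e^w$. By
\eqref{eq:strip} and compactness, the numbers $e^{\al(w\pm i\pi)}$ with $w\in S$
and $\al\in A$ stay in a sector on which \eqref{eq:res} applies. Also
$\exp(te^{w\pm i\pi})=e^{-t\zeta}$. Consider
\[
H(w)=e^{\tau\zeta}D_+(w)=-e^{\tau\zeta}D_-(w).
\]
When $\re\zeta\ge0$ we use the first expression, in which $t\ge\tau+\delta$. When
$\re\zeta\le0$ we use the second, in which $t\le\tau-\delta$. This gives
\[
|H(w)|\le C(1+|\zeta|)e^{-\delta|\re\zeta|},\qquad w\in S .
\]
Since $S$ has width greater than $\pi$, there is $\theta_0$ with
$\sin\theta_0\ne0$ and
$[\theta_0-\pi/2,\theta_0+\pi/2]\subset(\theta_1,\theta_2)$. The function
\[
h(\xi)=\frac{H(\log\xi+i\theta_0)}{1+\xi}
\]
is bounded and holomorphic for $\re\xi>0$. It is continuous up to the imaginary
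axis away from $0$, and $|h(iy)|\le Ce^{-\delta|y\sin\theta_0|}$. Hence
\[
\int_\R\frac{\log|h(iy)|}{1+y^2}\,dy=-\infty .
\]
For a nonzero bounded holomorphic function on a half-plane this integral is
finite (see \cite[Chapter II]{gr}). Thus $h=0$, and $D_+=0$ on $S$.

\medskip\noindent
{\bf Step 3.} By Step 1 and analytic continuation, $D_+=0$ on $S_0$. The function
$G_+$ is holomorphic on the strip $|\im w|<\pi/\al_+$, whose width exceeds
$2\pi$. We have just shown that $G_+(w+2\pi i)=G_+(w)$ whenever both points lie
in this strip. Its periodic extension from the strip is therefore entire, and it
agrees with $G_+$ on the connected set $\C\setminus\Sigma$.
\end{proof}

\section{Proof of main results}\label{sec:proof}

As explained in Section \ref{sec:main}, we take $u_0=0$.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Since $X$ is dense in $C(A\times K;L^2(\Om))$, (ii) implies (i). By Proposition
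\ref{prop:rat}, (i) implies (iii).

Assume (iii), and let $\mu\in X^*$ vanish on $\Rc((0,T)\setminus K)$. By the
Hahn--Banach theorem it suffices to show that $\mu=0$. Proposition
\ref{prop:inv} with $J=(0,\min K)$ shows that $\mu$ is invisible. If
$A\cap\Q=\emptyset$, then $\mu=0$ by Proposition \ref{prop:irr}.

Suppose instead that $K$ has empty interior. Given $\tau\in(0,T)\setminus K$,
choose an open interval $J\subset(0,T)\setminus K$ containing $\tau$. For
$g\in C_0^\infty(\G_0\times J)$, Proposition \ref{prop:rep} gives $u^g_\al(t)=0$
at all $t\in K$ with $t<\tau$. Hence
\[
\mu_{>\tau}(u^g)=\mu(u^g)=0 .
\]
The measure $\mu_{>\tau}$ is carried by $\{t\ge\sup J\}$, so it is invisible by
Proposition \ref{prop:inv}. For $\tau\le0$ we have $\mu_{>\tau}=\mu$, and for
$\tau\ge T$ we have $\mu_{>\tau}=0$. Thus $\mu_{>\tau}$ is invisible for all
$\tau$ in the dense set $\R\setminus K$, and Proposition \ref{prop:slice} gives
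$\mu=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:off}]
The condition is necessary by Theorem \ref{thm:main}. Conversely, let
$\mu\in X^*$ vanish on $\Rc(J)$. It is invisible by Proposition \ref{prop:inv}.
If $A\cap\Q=\emptyset$, then $\mu=0$ by Proposition \ref{prop:irr}. If $K$ has
empty interior, Proposition \ref{prop:split} shows that $\mu_{>\tau}$ is
invisible for a dense set of $\tau$. Then $\mu=0$ by Proposition
\ref{prop:slice}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ae}]
We use the duality argument of Bishop's general Rudin--Carleson theorem
\cite{bi}. We may assume that $F$ has norm $1$. Put
\[
\mathcal B=\{u|_{A_0\times K}\ ;\ u\in\Rc(J),\ \|u\|_X\le1\},
\]
a convex and balanced set. Suppose that $F$ is not in its closure in
$C(A_0\times K;\D(L))$. Then there is a measure $\mu_0$ on $A_0\times K$ with
\[
M:=\sup_{u\in\mathcal B}|\mu_0(u)|<|\mu_0(F)|\le\|\mu_0\| .
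\]
Regard $\mu_0$ as a measure on $A\times K$. Its restriction to the subspace
$\Rc(J)$ has norm $M$, so it extends to some $\mu_1\in X^*$ with $\|\mu_1\|=M$.
The difference $\mu_1-\mu_0$ vanishes on $\Rc(J)$. By Propositions
\ref{prop:inv} and \ref{prop:irr}, it is carried by the rational orders. Hence
$\mu_1=\mu_0$ on $A_0\times K$, and $M=\|\mu_1\|\ge\|\mu_0\|$. This contradiction
proves the first assertion.

For the second, we may assume that $A$ has positive measure. Since $X$ is dense
in $L^r(A;C(K;\D(L)))$, it suffices to approximate a given $F\in X$. Choose a
nonempty compact set $A_0\subset A\setminus\Q$ with $|A\setminus A_0|\le\e^r$,
and apply the first assertion to $F|_{A_0\times K}$. The resulting
$u\in\Rc(J)$ satisfies
\[
\|u-F\|_{L^r(A;C(K;\D(L)))}\le\e(1+2\|F\|_X).\qedhere
\]
\end{proof}

\appendix
\section{A lemma on the elliptic problem}

If the coefficients are smooth, any nonzero $\phi\in C_0^\infty(\Om)$ satisfies
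the next lemma. Under our assumptions such a function need not belong to
$\D(L^2)$, so an argument is required.

\begin{lem}\label{lem:ell}
For every integer $q\ge1$ there is a nonzero $\phi\in\D(L^q)$ such that
$\dn L^j\phi=0$ on $\G$ for $0\le j\le q-1$.
\end{lem}

\begin{proof}[\bf Proof]
We look for $\phi=L^{-q}\psi$ with $\psi\in L^2(\Om)$. By \eqref{eq:green},
\[
\int_\G b\,\dn L^{-k-1}\psi\,d\sigma=-(L^{-k}\Lambda b,\psi),\qquad
0\le k\le q-1 .
\]
It is therefore enough to show that
\[
\mathcal H=\Bigl\{\sum_{k=0}^{q-1}L^{-k}\Lambda b_k\ ;\ b_k\in H^{3/2}(\G)\Bigr\}
\]
is not dense in $L^2(\Om)$.

For $v\in\mathcal H$, the functions $v_j=\Ls^jv$ belong to $H^2(\Om)$, and
$v_q=0$. Fix $\chi\in C_0^\infty(\Om)$ with $0\le\chi\le1$ and $\chi=1$ on a
ball. Put $N_j=\|\chi^{2j}v_j\|$, where all norms are those of $L^2(\Om)$. The
constants below do not depend on $v$. Testing $\Ls v_j=v_{j+1}$ with
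$\chi^{4j+2}\overline{v_j}$ gives
\begin{equation}\label{eq:cacc}
\|\chi^{2j+1}\nabla v_j\|\le C(N_j+N_{j+1}),\qquad0\le j\le q-1 .
\end{equation}
For $1\le j\le q-1$, since $a_{ij}\in C^1(\overline\Om)$,
\[
|\Ls(\chi^{4j}\overline{v_j})|\le
\chi^{4j}|v_{j+1}|+C\chi^{4j-1}|\nabla v_j|+C\chi^{4j-2}|v_j| .
\]
Together with \eqref{eq:cacc}, this yields
\[
N_j^2=\bigl(v_{j-1},\Ls(\chi^{4j}\overline{v_j})\bigr)\le CN_{j-1}(N_j+N_{j+1}).
\]
Starting from $N_q=0$, we obtain $N_j\le CN_{j-1}$ for $j=q,q-1,\dots,1$ in turn.
Then \eqref{eq:cacc} with $j=0$ gives $\|\chi\nabla v\|\le C\|v\|$ for all
$v\in\mathcal H$. Every element of the closure of $\mathcal H$ is thus of class
$H^1$ on the ball where $\chi=1$. Hence $\mathcal H$ is not dense.
\end{proof}

\end{document}
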